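# Order Boundedness in Place of Compactness: A Sharp Threshold for Polynomial Ordered Variational Inequalities in Rearrangement Invariant Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wen solved linearly order comparable variational inequalities in Banach lattices under a norm compactness condition. For polynomial mappings of degree at most $d\ge1$ on a separable rearrangement invariant space $X$ over $[0,1]$, we prove that compactness can be weakened to order boundedness if and only if the Rademacher coefficients of some element of $X$ lie outside $\ell_{d+1}$. Otherwise we construct an unsolvable problem on the order interval $[-\mathbf 1,\mathbf 1]$. For $X=L(\log L)^\alpha$, $\alpha\ge0$, the condition is $\alpha<1/(d+1)$.

## 1. Introduction

Let $X$ and $U$ be real Banach lattices, $C\subseteq X$ a nonempty closed convex set, and $f:C\to L(X,U)$ a mapping. A solution of the ordered variational inequality $\mathrm{VOI}(C,f)$ is a point $x^*\in C$ with
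$$f(x^*)(y-x^*)\succcurlyeq 0,\qquad \forall y\in C. \tag{1}$$
Equivalently, $x^*$ lies in all the sets
$$\Gamma(y)=\{x\in C: f(x)(y-x)\succcurlyeq0\},\qquad y\in C. \tag{2}$$
For $U=\mathbb R$ this is the classical problem $\mathrm{VI}(C,f)$.

Li and Wen [1, Theorem 10] proved that (1) is solvable if $f$ is continuous and linearly order comparable and some $\Gamma(y_0)$ is norm compact. Later work on ordered problems includes [2, 3]. Their theorem makes no use of the order of $X$. On a bounded noncompact set it applies only when $y_0$ is already a solution (Remark 6). Since order intervals are weakly compact when the norm is order continuous, it is natural to ask whether order boundedness of $\Gamma(y_0)$ suffices.

Some restriction on $f$ is needed. A noncompact closed convex set has a continuous self-mapping $T$ without fixed points [4], and a partition of unity then gives a continuous $f$ with $\langle f(x),Tx-x\rangle<0$ everywhere. Li and Wen single out the linear problems, and their application is linear. We therefore consider affine and, more generally, polynomial mappings.

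The closest negative results concern Hilbert spaces. Frasca and Villani [5] found an affine mapping whose variational inequality on the ball has no solution; see also [6]. Ernst and Théra [7] characterized, by Brezis pseudomonotonicity, the linear operators whose problems are solvable on all bounded closed convex sets. Bayesian games without measurable equilibria [8] show a related failure for bounded measurable strategies. In the positive direction, real polynomials are weakly sequentially continuous on spaces with the Dunford–Pettis property [9, 10], so the KKM method works there in the weak topology. Among separable rearrangement invariant spaces on $[0,1]$, however, only $L_1$ has that property [11].

We settle the question for every space in this class and every degree $d\ge1$. Order boundedness suffices for all linearly order comparable polynomials of degree at most $d$ on $X$ exactly when
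$$\sum_{n=1}^\infty\Big|\int_0^1x\,r_n\Big|^{d+1}=\infty\quad\text{for some }x\in X, \tag{3}$$
where the $r_n$ are the Rademacher functions. The proof has two main parts. The first is a criterion for the weak continuity of polynomials on order intervals, valid without the Dunford–Pettis property. The second is an unsolvable problem of degree at most $d$ on the order interval itself, in every such space where (3) fails.

Section 2 collects facts about rearrangement invariant spaces. Section 3 proves solvability under (3). Section 4 gives the counterexample and the main theorem (Theorem 12). Section 5 applies it to Orlicz spaces.

## 2. Preliminaries

A *polynomial of degree at most $d$* between Banach spaces is a mapping $x\mapsto\sum_{j=0}^dA_j(x,\dots,x)$, where each $A_j$ is bounded and $j$-linear. We write $X'$ for the norm dual of $X$ and $k'=k/(k-1)$.

An *r.i. space* will mean a separable rearrangement invariant Banach function space $X$ on $[0,1]$. It may equally be realized on any nonatomic standard probability space. We mostly use $\Omega=\{-1,1\}^{\mathbb N}$, whose coordinates are the $r_n$. We write $\mathbb E$ for the integral, $\langle x,y\rangle=\mathbb E(xy)$, and $\mathbb E_N$ for the conditional expectation given $r_1,\dots,r_N$. Put
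$$I=[-\mathbf 1,\mathbf 1]=\{x\in X:|x|\le1\text{ a.e.}\}.$$
We use the following standard facts [12, Sections 1.b and 2.a].

1. The inclusions $L_\infty\subseteq X\subseteq L_1$ are continuous. The norm of $X$ is order continuous, so its order intervals are weakly compact.
2. Under the pairing $\langle\cdot,\cdot\rangle$, the dual $X'$ is a function space between $L_\infty$ and $L_1$ with a rearrangement invariant norm.
3. An operator that is a contraction on $L_1$ and on $L_\infty$ is a contraction on $X$. In particular, this holds for conditional expectations, and $\mathbb E_Nx\to x$ in $X$.

The next estimate is classical (compare [13]). We include a proof.

**Lemma 1.** *Let $k\ge2$. If $\mathbb E\big(|x|\log^{1/k}(e+|x|)\big)<\infty$, then $(\langle x,r_n\rangle)_n\in\ell_k$.*

*Proof.* Let $S=\sum g_nr_n$ be a finite sum with $\|g\|_{k'}\le1$. Since $\log\cosh t\le\min\{|t|,t^2\}\le|t|^{k'}$, we have $\mathbb Ee^{\lambda S}\le \exp(\lambda^{k'})$ for $\lambda>0$. Taking $\lambda=(t/2)^{k-1}$ gives $\mathbb P(|S|>t)\le2\exp(-(t/2)^k)$. Pointwise,
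$$|xS|\le4|x|\log^{1/k}(e+|x|)+|S|\exp\big((|S|/4)^k\big).$$
Thus $\langle x,S\rangle$ is bounded independently of $g$, and the claim follows by duality. □

**Lemma 2.** *Let $k\ge2$ and let $X$ be an r.i. space with $(\langle x,r_n\rangle)_n\in\ell_k$ for all $x\in X$. For every sequence $(\varepsilon_n)$ of independent symmetric signs on $\Omega$, the operators*
$$X\to\ell_k,\quad x\mapsto(\langle x,\varepsilon_n\rangle)_n,\qquad\text{and}\qquad \ell_{k'}\to X',\quad g\mapsto\sum_n g_n\varepsilon_n,$$
*are bounded.*

*Proof.* By duality, either operator is bounded if the other is. For $\varepsilon_n=r_n$, the first is bounded by the closed graph theorem. By fact 2, the norm of the second does not depend on the choice of the signs. □

## 3. The Solvability of Polynomial Ordered Variational Inequalities

**Definition 3** (see [1]). A mapping $f:C\to L(X,U)$ is *linearly order comparable* on $C$ if
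$$f(tx+(1-t)y)(x-y)\in U^+\cup(-U^+)$$
for all $x,y\in C$ and $0<t<1$. This is automatic when $U=\mathbb R$.

**Definition 4.** A Banach lattice has *property $(W_k)$* if every real polynomial on it of degree at most $k$ is weakly sequentially continuous on every order interval.

The following proposition is the argument of [1], carried out in the weak topology.

**Proposition 5.** *Let $X$ be a Banach lattice with order continuous norm and property $(W_{d+1})$, and let $U$ be a Banach lattice. Let $C\subseteq X$ be nonempty, closed and convex. Let $f:X\to L(X,U)$ be a polynomial of degree at most $d$ that is linearly order comparable on $C$. If $\Gamma(y_0)$ is order bounded for some $y_0\in C$, then $\mathrm{VOI}(C,f)$ is solvable.*

*Proof.* Let $J$ be an order interval containing $\Gamma(y_0)$. It is weakly compact. For $y\in C$ and positive $w\in U'$, the function $x\mapsto\langle w,f(x)(y-x)\rangle$ is a real polynomial of degree at most $d+1$. Positive functionals determine $U^+$, so $\Gamma(y)\cap J$ is weakly sequentially closed. By the Eberlein–Šmulian theorem it is weakly compact.

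Suppose that a convex combination $x=\sum\lambda_iy_i$ of points of $C$, with positive weights, lies in none of the $\Gamma(y_i)$. Comparability gives $f(x)(y_i-x)\prec0$ for all $i$. Summing with the weights $\lambda_i$ gives $0\prec0$, which is impossible. Hence the KKM lemma applies in each polytope $\operatorname{conv}\{y_0,\dots,y_n\}$ and yields a common point of $\Gamma(y_0),\dots,\Gamma(y_n)$. This point lies in $J$. The sets $\Gamma(y)\cap J$ therefore have the finite intersection property, and so they have a common point. □

*Remark 6.* Let $C$ be bounded and noncompact, and let $f$ be continuous and linearly order comparable. If $y_0$ is not a solution, then $\Gamma(y_0)$ is not compact. Indeed, choose $y\in C$ with $f(y_0)(y-y_0)\notin U^+$. The relatively open set $O=\{x\in C:f(x)(x-y_0)\notin U^+\}$ contains $y_0+t(y-y_0)$ for small $t>0$, so it contains a homothetic copy of $C$. Comparability and continuity give $O\subseteq\Gamma(y_0)$.

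We now give a criterion for $(W_k)$. Its proof borrows two known devices: Riesz products of multiplicative systems [14] and the passage to subsymmetric forms [15].

**Theorem 7.** *Let $X$ be an r.i. space and $k\ge2$ an integer. If $(\langle x,r_n\rangle)_n\notin\ell_k$ for some $x\in X$, then $X$ has property $(W_k)$.*

*Proof.* Assume that $(W_k)$ fails. We show that every $x\in X$ has its Rademacher coefficients in $\ell_k$.

Expand an offending polynomial about the limit of an offending sequence. We obtain a bounded $j$-linear form $T$, with $2\le j\le k$, and an order bounded weakly null sequence $(h_n)$ such that
$$\liminf_n|T(h_n,\dots,h_n)|>0. \tag{4}$$
Since $\ell_j\subseteq\ell_k$, we may assume $j=k$.

*Step 1: reduction to bounded martingale differences.* Let $|h_n|\le v\in X$, and put $h_n^M=(h_n\wedge M)\vee(-M)$. Then
$$\|h_n-h_n^M\|\le\epsilon_M:=\|(v-M)^+\|,$$
and $\epsilon_M\to0$ as $M\to\infty$. For fixed $M$, a subsequence of $(h_n^M)$ converges weakly to some $h$ with $|h|\le M$ and $\|h\|\le\epsilon_M$. If $M$ is large, $h_n^M-h$ still satisfies (4). After rescaling, we may thus assume $|h_n|\le1/2$.

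Each $\mathbb E_N$ has finite rank, so $\|\mathbb E_Nh_n\|\to0$ as $n\to\infty$. Passing to a subsequence, we find $N_0<N_1<\cdots$ such that the functions
$$x_n=(\mathbb E_{N_n}-\mathbb E_{N_{n-1}})h_n$$
satisfy $\|x_n-h_n\|\to0$. Then $(x_n)$ satisfies (4) and $|x_n|\le1$. Every nonempty finite product of the $x_n$ with distinct indices has mean zero.

*Step 2: symmetrization.* For $A\subseteq\{1,\dots,N\}$, put $w_A=\prod_{i\in A}r_i$ and $\hat y(A)=\langle y,w_A\rangle$. Let $X_N\subseteq X$ be the span of these $w_A$. For $\varepsilon\in\{-1,1\}^N$, the translation $\tau_\varepsilon w_A=w_A(\varepsilon)w_A$ is an isometry of $X_N$.

Given $n_1<\dots<n_N$, define
$$Vy=2^{-N}\sum_{\varepsilon}y(\varepsilon)\prod_{i=1}^N(1+\varepsilon_ix_{n_i}),\qquad y\in X_N.$$
This operator is positive, and $Vw_A=\prod_{i\in A}x_{n_i}$. Hence it preserves constants and integrals. By fact 3 applied to $V\mathbb E_N$, it is a contraction from $X_N$ to $X$.

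Let $y_1,\dots,y_k\in X_N$. Average $T(V\tau_{\varepsilon^1}y_1,\dots,V\tau_{\varepsilon^k}y_k)$ over all $\varepsilon^1,\dots,\varepsilon^k$ whose coordinatewise product is $(1,\dots,1)$. By orthogonality of the $w_A$, the average is
$$\sum_AT(Vw_A,\dots,Vw_A)\,\hat y_1(A)\cdots\hat y_k(A).$$
Fix a free ultrafilter on $\mathbb N$. Taking limits along it, set
$$\mu_j=\lim_{n_1}\cdots\lim_{n_j}T(x_{n_1}\cdots x_{n_j},\dots,x_{n_1}\cdots x_{n_j}),$$
with $\mu_0=T(\mathbf1,\dots,\mathbf1)$. By (4), $\mu_1\ne0$. Applying $\lim_{n_1}\cdots\lim_{n_N}$ to the average gives
$$\Big|\sum_{A\subseteq\{1,\dots,N\}}\mu_{|A|}\,\hat y_1(A)\cdots\hat y_k(A)\Big|\le\|T\|\prod_{i=1}^k\|y_i\|. \tag{5}$$
The numbers $\mu_j$ do not depend on $N$.

*Step 3: the case where $\mu_j=0$ for all $j\ge4k$.* For $0\le t\le1$, the operator $w_A\mapsto t^{|A|}w_A$ is the average of $\tau_\varepsilon$ over independent signs of mean $t$. It is therefore a contraction. Applying it to $y_1$ turns the sum in (5) into a polynomial in $t$ of degree less than $4k$, bounded on $[0,1]$ by the right side of (5). Its linear coefficient then satisfies
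$$\Big|\mu_1\sum_{n\le N}\prod_{i=1}^k\langle y_i,r_n\rangle\Big|\le c_k\|T\|\prod_{i=1}^k\|y_i\|,$$
where $c_k$ depends only on $k$. Given $x\in X$, take $y_2=\dots=y_k=\mathbb E_Nx$ and $y_1=\tau_\varepsilon\mathbb E_Nx$ with suitable signs. We get
$$\sum_{n\le N}|\langle x,r_n\rangle|^k\le c_k|\mu_1|^{-1}\|T\|\,\|x\|^k$$
for every $N$, as required.

*Step 4: the case where $\mu_j\ne0$ for some $j\ge4k$.* Put
$$\Delta_N=\prod_{n\le N}(1+r_n). \tag{6}$$
This is $2^N$ times the indicator of a set of measure $2^{-N}$, and $\hat\Delta_N(A)=1$ for all $A\subseteq\{1,\dots,N\}$. With $y_1=\tau_\varepsilon\Delta_N$ and $y_2=\dots=y_k=\Delta_N$, inequality (5) reads
$$\Big|\sum_A\mu_{|A|}w_A(\varepsilon)\Big|\le\|T\|\,\|\Delta_N\|^k.$$
Squaring and averaging over $\varepsilon$ gives $\mu_j^2\binom Nj\le\|T\|^2\|\Delta_N\|^{2k}$. Hence $\|\Delta_N\|\ge cN^2$ for all $N\ge1$, with some $c>0$.

Let $x\in X$, and let $x^\downarrow$ be the decreasing rearrangement of $|x|$ on $[0,1]$. Averaging over $[0,2^{-N}]$ is a contraction, so
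$$\|\Delta_N\|\int_0^{2^{-N}}x^\downarrow\le\|x\|.$$
Consequently,
$$\int_0^1x^\downarrow(t)\log_2\frac1t\,dt\le\sum_{N\ge0}\int_0^{2^{-N}}x^\downarrow<\infty.$$
Since $x^\downarrow(t)\le\|x\|_1/t$, it follows that $\mathbb E(|x|\log(e+|x|))<\infty$. Lemma 1 completes the proof. □

**Corollary 8.** *The conclusion of Proposition 5 holds in every r.i. space satisfying (3).*

When $C$ is a cone, the solution so obtained also solves the ordered complementarity problem, by [1, Lemma 8].

## 4. The Existence of Unsolvable Problems on an Order Interval

We first construct a system of equations for sequences that has no solution, and then encode it as a polynomial variational inequality on $I$. The system moves mass along successive coordinates, an idea familiar from fixed point free mappings such as that of Lin and Sternfeld [16]. Here the motion has to be controlled by finitely many scalars.

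Let $\gamma=e^{2\pi i/3}$. Every $z\in\mathbb C$ has a unique representation
$$z=\theta_0(z)+\theta_1(z)\gamma+\theta_2(z)\gamma^2,\qquad\min_j\theta_j(z)=0.$$
The functions $\theta_j$ are continuous and positively homogeneous, and we read their indices modulo 3. Their sum $p(z)$ satisfies $|z|\le p(z)\le2|z|$.

Fix continuous functions $\kappa,\beta,\Lambda$ as follows.

- $\kappa:\mathbb R\to[0,1]$ equals $1$ on $[1,2]$ and vanishes outside $(1/2,3)$.
- $\beta:\mathbb R\to\mathbb R$ equals $-\pi/12$ on $(-\infty,3/2]$, equals $\pi/12$ on $[2,\infty)$, and is affine in between. Its only zero is $7/4$.
- $\Lambda:\mathbb R^2\to[0,2]$ satisfies $\Lambda(m,0)=2$ for $m\le4/3$, and $\Lambda(m,b)=0$ if $m\ge3/2$ or $b\ge1/10$.

Define
$$Z(m,\zeta)=\frac{\kappa(m)\,e^{i\beta(m)}\zeta}{\max\{p(e^{i\beta(m)}\zeta),\,1/2\}},\qquad m\in\mathbb R,\ \zeta\in\mathbb C.$$
Note that $p(Z(m,\zeta))\le1$.

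**Lemma 9.** *Let $D\ge2$. There is no nonnegative summable sequence $(a_n)_{n\ge1}$ satisfying*
$$a_n=\theta_n(z)(a_{n-1}+a_n+a_{n+1})^D+c\,\delta_{n1},\qquad n\ge1, \tag{7}$$
*where $a_0=0$, $m=\sum a_n$, $\zeta=\sum a_n\gamma^n$, $z=Z(m,\zeta)$, and $c=\Lambda(m,m-a_1)$.*

*Proof.* Suppose that $(a_n)$ is a solution. Write $b=m-a_1$ and $\theta_j=\theta_j(z)$.

We first show that $c>0$ implies $\theta_2=0$. If $c>0$, then $m<3/2$ and $b<1/10$. We may assume $z\neq0$, so $m>1/2$ and $a_1>2/5$. Then
$$|\zeta-a_1\gamma|\le b<a_1/4<a_1\sin(\pi/12).$$
Hence $\arg\zeta$ is within $\pi/12$ of $2\pi/3$. As $\beta(m)=-\pi/12$, we get $\arg z\in(\pi/2,2\pi/3)$, so $\theta_2=0$.

Choose $j\in\{0,1,2\}$ with $\theta_j=0$, taking $j=2$ if $c>0$. Then $a_n=0$ for all $n\equiv j\pmod 3$. The remaining indices split into pairs $\{n,n+1\}$ with $n\equiv j+1$, together with the singleton $\{1\}$ if $j=2$. Put $s=a_1$ if $j=2$, and $s=0$ otherwise.

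On a pair with sum $t=a_n+a_{n+1}$, equation (7) gives
$$(a_n,a_{n+1})=t^D(\theta_n,\theta_{n+1}),\qquad t=p(z)t^D.$$
Thus either $t=0$, or $z\ne0$ and $t=t_*:=p(z)^{-1/(D-1)}\ge1$. Let $N<\infty$ be the number of nonzero pairs.

One residue class carries no mass, so $p(\zeta)=m$. Therefore $p(e^{i\beta(m)}\zeta)\ge|\zeta|\ge m/2$, and
$$p(z)=1\quad\text{if }1\le m\le2. \tag{8}$$

*Case $N=0$.* Here $m=a_1=s$, $b=0$, $\zeta=s\gamma$, and $s=\theta_1s^D+c$.

If $s\le4/3$, then $c=2>s$, which is impossible.

If $4/3<s\le7/4$, then $\arg z\in[7\pi/12,2\pi/3]$. By the sine rule, $\theta_1\ge\cot(\pi/12)\,\theta_0\ge3\theta_0$. By (8), $\theta_1\ge3/4$. Hence $\theta_1s^D>s$, which is impossible.

If $s>7/4$, then $j=2$ and $c=0$, so $z\ne0$. Now $\arg z\in(2\pi/3,3\pi/4]$. This gives $\theta_2>0$, contrary to the choice of $j$.

*Case $N\ge1$.* Here $z\ne0$ is a positive multiple of $e^{i\beta(m)}\zeta$, and
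$$m=s+Nt_*,\qquad\zeta=s\gamma+Nt_*^Dz. \tag{9}$$

If $s=0$, then (9) forces $\beta(m)=0$, that is, $m=7/4$. By (8), $t_*=1$. Thus $N=7/4$, which is absurd.

If $s>0$, then $j=2$ and $b\ge1$, so $c=0$. From $s=\theta_1s^D\le s^D$ we get $s\ge1$. Hence $m\ge2$ and $\beta(m)=\pi/12$. On the other hand, $\theta_2=0$ and (9) give $0\le\arg z\le\arg\zeta\le2\pi/3$. This contradicts $\arg z\equiv\arg\zeta+\pi/12\pmod{2\pi}$. □

The next lemma shows that the constraint $|x|\le1$ can produce smooth pointwise nonlinearities at no cost in degree. It uses the representation of a smooth function as a superposition of step functions, known from the theory of neural networks [17].

**Lemma 10.** *Let $X$ be an r.i. space and $d\ge1$. For $i=1,\dots,q$, let $h_i:\mathbb R^{l_i}\to\mathbb R$ be the sum of a constant $c_i$ and a compactly supported $C^\infty$ function, and let $Q_i:X^q\to(X')^{l_i}$ be a polynomial of degree at most $d$. Then there is a polynomial $f:X\to X'$ of degree at most $d$ such that, if $\mathrm{VI}(I,f)$ is solvable, the system*
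$$y_i(\omega)=h_i\big(Q_i(y)(\omega)\big)\quad\text{a.e.},\qquad i=1,\dots,q, \tag{10}$$
*has a solution $y\in X^q$.*

*Proof.* Fix $i$, write $l=l_i$, and let $F$ be the Fourier transform of $h_i-c_i$. Fourier inversion in polar coordinates gives
$$h_i(u)-c_i=\int_{S^{l-1}}\psi_\xi(\xi\cdot u)\,d\xi,\qquad\psi_\xi(t)=C_l\int_{\mathbb R}F(s\xi)|s|^{l-1}e^{\mathrm ist}\,ds,$$
where $d\xi$ is the uniform probability measure and $C_l>0$ is a constant. The function $\psi_\xi$ is real and vanishes at $\pm\infty$. Hence
$$\psi_\xi(v)=\frac12\int_{\mathbb R}\operatorname{sgn}(v-t)\,\psi_\xi'(t)\,dt.$$
Since $F$ is a Schwartz function and $s|s|^{l-1}$ has a locally Lipschitz derivative, two integrations by parts show that $K_i(\xi,t)=\frac\pi2(1+t^2)\psi'_\xi(t)$ is bounded. Give $\Sigma_i=S^{l-1}\times\mathbb R$ the probability measure $dP_i=d\xi\,dt/(\pi(1+t^2))$. Then
$$h_i(u)=c_i+\int_{\Sigma_i}\operatorname{sgn}(\xi\cdot u-t)\,K_i(\xi,t)\,dP_i,\qquad u\in\mathbb R^{l_i}. \tag{11}$$

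Let $\Sigma$ be the disjoint union of the spaces $(\Sigma_i,P_i/q)$, and let $\tilde X$ be the realization of $X$ on $\Omega\times\Sigma$. It suffices to construct $f$ on $\tilde X$. Define $Y=(Y_1,\dots,Y_q):\tilde X\to X^q$ by
$$(Y_ix)(\omega)=c_i+\int_{\Sigma_i}x(\omega,\xi,t)K_i(\xi,t)\,dP_i.$$
This affine mapping is continuous, since each linear part is a multiplication by a bounded function followed by a conditional expectation. Put
$$f(x)(\omega,\xi,t)=\frac{t-\xi\cdot Q_i(Yx)(\omega)}{1+|t|},\qquad(\xi,t)\in\Sigma_i.$$
Then $f:\tilde X\to\tilde X'$ is a polynomial of degree at most $d$.

For each $x$, Fubini's theorem gives $f(x)\ne0$ a.e. A solution $x$ of $\mathrm{VI}(I,f)$ minimizes $\langle f(x),\cdot\rangle$ on $I$, so $x=-\operatorname{sgn}f(x)$ a.e. By (11), $y=Yx$ solves (10). □

**Theorem 11.** *Let $X$ be an r.i. space and $d\ge1$. If (3) fails, there is a polynomial $f:X\to X'$ of degree at most $d$ for which $\mathrm{VI}(I,f)$ has no solution.*

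*Proof.* By Lemma 10, it suffices to build a system of the form (10) without solutions. Put $B=9^d$ and $L=(400B)^d$.

*Step 1: the polynomials.* There are ten unknown functions: $y_j,v_j,u_j$ for $j\in\{0,1,2\}$, and $u_*$. Numerical indices of the unknowns are read modulo 3. Define the scalars
$$\bar u=(\bar u_0,\bar u_1,\bar u_2,\bar u_*)=(\mathbb Eu_0,\mathbb Eu_1,\mathbb Eu_2,\mathbb Eu_*),\qquad\nu_j=\mathbb Ev_j.$$
With $a_0=0$, define for $n\ge1$
$$a_n=\langle y_n,r_{2n-1}r_{2n}\rangle+\bar u_*\delta_{n1},\qquad g_n=(a_{n-1}+a_n+a_{n+1})^d.$$
Finally, set
$$G_j=\sum_{n\equiv j}g_nr_{2n-1},\qquad\tilde G_j=\sum_{n\equiv j}g_nr_{2n},\qquad\sigma=(\bar u,\nu_0,\nu_1,\nu_2,a_1)\in\mathbb R^8.$$

The products $r_{2n-1}r_{2n}$ are independent symmetric signs. By Lemma 2, $a$ is a bounded linear function of the unknowns with values in $\ell_{d+1}$. By Hölder's inequality, $g$ is a polynomial of degree $d$ with values in $\ell_{(d+1)/d}=\ell_{(d+1)'}$. By Lemma 2 again, $G_j$ and $\tilde G_j$ are polynomials of degree $d$ with values in $X'$. Their series also converge in $L_2$, because $(d+1)'\le2$. We regard the entries of $\sigma$ as constant functions in $X'$.

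*Step 2: the nonlinearities.* Treat $\sigma\in\mathbb R^8$ as a free variable, and put
$$s_j=\bar u_j\nu_j+\bar u_*\delta_{j1},\quad m=\sum_{j=0}^2s_j,\quad\zeta=\sum_{j=0}^2s_j\gamma^j,\quad z=Z(m,\zeta). \tag{12}$$
Let $\chi:\mathbb R^8\to[0,1]$ be continuous, equal to $1$ on $[-B,B]^8$ and to $0$ outside $[-2B,2B]^8$. Define
$$H(\sigma)=\chi(\sigma)\big(\theta_0(z),\theta_1(z),\theta_2(z),\Lambda(m,m-a_1)\big).$$

The function $H$ is only continuous, so we replace it by a smooth function that imposes the same equation. Every open set is the positivity set of a nonnegative smooth function. Hence, for each $i\in\{0,1,2,*\}$, there is a smooth $\varphi_i$ that has everywhere the same sign as $H_i(\sigma)-\bar u_i$. Take a compactly supported smooth $\psi:\mathbb R^8\to[0,1]$ equal to $1$ on $[-2B,2B]^8$, and set $\tilde H_i=\psi\cdot(\bar u_i+\varphi_i)$. Then
$$\tilde H_i-\bar u_i=\psi\varphi_i-(1-\psi)\bar u_i$$
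has the sign of $H_i-\bar u_i$, because $H=0$ wherever $\psi<1$. So $\tilde H(\sigma)=\bar u$ if and only if $H(\sigma)=\bar u$.

Choose a compactly supported smooth 1-Lipschitz function $\rho$ with $\rho(t)=t$ for $|t|\le L$. Choose a smooth function $\eta$, constant outside a compact set, with $\eta(t)=t^2$ for $|t|\le L$ and $\eta(t)\ge L^2$ otherwise. Our system is
$$y_j=\rho(\bar u_j)\rho(G_j)\rho(\tilde G_j),\qquad v_j=\eta(G_j),\qquad u_i=\tilde H_i(\sigma). \tag{13}$$
It has the form (10). Suppose that it has a solution.

*Step 3: the truncations are inactive.* We have $\bar u=H(\sigma)$, so $0\le\bar u_j\le1$ and $0\le\bar u_*\le2$. If $\bar u=0$, then (13) gives in turn $y_j=0$, $a=0$, $G_j=0$ and $\sigma=0$. But $H(0)=(0,0,0,2)$. Hence $\bar u\ne0$. It follows that $\chi(\sigma)>0$, and so $\nu_j\le2B$.

Put $\lambda_j^2=\mathbb EG_j^2=\sum_{n\equiv j}g_n^2$. Since $\mathbb EG_j^4\le3\lambda_j^4$, the Paley–Zygmund inequality gives $\mathbb P(G_j^2\ge\lambda_j^2/4)\ge3/16$. Therefore
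$$2B\ge\mathbb E\,\eta(G_j)\ge\tfrac3{16}\min\{\lambda_j^2/4,\,L^2\}.$$
As $L^2>11B$, this yields $\lambda_j^2\le43B$.

The functions $G_j$ and $\tilde G_j$ are given by the same series in two independent sequences of signs. So for $n\equiv j$,
$$a_n=\bar u_j\langle\rho(G_j),r_{2n-1}\rangle^2+\bar u_*\delta_{n1}. \tag{14}$$
Integrating first in $r_{2n-1}$ and using the Lipschitz bound, we get $|\langle\rho(G_j),r_{2n-1}\rangle|\le|g_n|$. Thus $a$ is nonnegative, $\|a\|_1\le2+129B$, and
$$\|g\|_1\le(3\|a\|_1)^d\le L.$$
Consequently $|G_j|\le L$ a.e., so $\rho(G_j)=G_j$ and $\nu_j=\lambda_j^2$. Equation (14) becomes
$$a_n=\bar u_n(a_{n-1}+a_n+a_{n+1})^{2d}+\bar u_*\delta_{n1}. \tag{15}$$

*Step 4: the contradiction.* Summing (15) over a residue class gives $s_j=\sum_{n\equiv j}a_n$. Hence the numbers $m,\zeta,z$ in (12) are those attached to $a$ in Lemma 9. If $m\ge3$, then $\bar u=H(\sigma)=0$, which was excluded. So $m<3$.

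The triples $\{n-1,n,n+1\}$ with $n\equiv j$ are disjoint, whence $\nu_j\le m^{2d}\le B$. Thus $\sigma\in[-B,B]^8$ and $\chi(\sigma)=1$. Now $\bar u=H(\sigma)$ turns (15) into (7) with $D=2d$. This contradicts Lemma 9. □

We can now state the main result.

**Theorem 12.** *Let $X$ be a separable rearrangement invariant space on $[0,1]$, and let $d\ge1$ be an integer. The following are equivalent.*

(a) *Let $U$ be any Banach lattice, $C\subseteq X$ any nonempty closed convex set, and $f:X\to L(X,U)$ any polynomial of degree at most $d$ that is linearly order comparable on $C$. If some $\Gamma(y_0)$ is order bounded, then $\mathrm{VOI}(C,f)$ is solvable.*

(b) *$\mathrm{VI}(I,f)$ is solvable for every polynomial $f:X\to X'$ of degree at most $d$.*

(c) *Some $x\in X$ satisfies $\sum_n|\langle x,r_n\rangle|^{d+1}=\infty$.*

(d) *$X$ has property $(W_{d+1})$.*

*Proof.* Taking $U=\mathbb R$ and $C=I$ shows that (a) implies (b). Theorem 11 shows that (b) implies (c), Theorem 7 that (c) implies (d), and Proposition 5 that (d) implies (a). □

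*Remark 13.* When (c) fails, (a) fails for every nonzero $U$. Take $f$ from Theorem 11 and $0\ne u\in U^+$, and consider $x\mapsto\langle f(x),\cdot\rangle u$. This mapping is linearly order comparable, has order bounded operators as values, and is continuous for the regular norm. So in these spaces compactness cannot be weakened to order boundedness in Corollaries 13 and 14 of [1] either.

## 5. An Application

For Orlicz spaces the criterion becomes a growth condition. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\Phi(0)=0$ and $\limsup_{t\to\infty}\Phi(2t)/\Phi(t)<\infty$. With the Luxemburg norm, $L_\Phi[0,1]$ is then an r.i. space.

**Corollary 14.** *For such $\Phi$ and $d\ge1$, the conditions of Theorem 12 hold in $L_\Phi[0,1]$ if and only if*
$$\liminf_{t\to\infty}\frac{\Phi(t)}{t(\log t)^{1/(d+1)}}=0. \tag{16}$$

*Proof.* If the lower limit is positive, Lemma 1 with $k=d+1$ applies to every $x\in L_\Phi$. So (c) fails.

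Conversely, suppose that (c) fails. The function $\Delta_N$ in (6) has $N$ Rademacher coefficients equal to $1$. By Lemma 2, $\|\Delta_N\|\ge cN^{1/(d+1)}$ for some $c>0$. With $t_N=\Phi^{-1}(2^N)$, the definition of the Luxemburg norm gives $\|\Delta_N\|=\Phi(t_N)/t_N$. By convexity, $\Phi(t)/t$ is nondecreasing and $t_{N+1}\le2t_N$. For $t_N\le t\le t_{N+1}$ we therefore have $\Phi(t)/t\ge cN^{1/(d+1)}$ and $\log t=O(N)$. So the lower limit is positive. □

*Example 15.* Let $X=L(\log L)^\alpha$ with $\alpha\ge0$, given by $\Phi(t)=t\log^\alpha(e+t)$. Then $\mathrm{VI}(I,f)$ is solvable for every polynomial $f:X\to X'$ of degree at most $d$ if and only if
$$\alpha<\frac1{d+1}.$$
In particular, all affine problems on $I$ are solvable exactly when $\alpha<1/2$. In $L(\log L)^{1/(d+2)}$, all problems on $I$ of degree at most $d$ are solvable, while one of degree $d+1$ is not.

By (16), each $L_p[0,1]$ with $1<p<\infty$ carries an unsolvable affine problem on $I$. On the other hand, if $\Phi(t)\sim t\log\log t$ as $t\to\infty$, then statement (a) holds in $L_\Phi$ for every degree, although this space lacks the Dunford–Pettis property.
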